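# On the Consistency of Scene Reconstruction: Three Views Are Necessary and Sufficient under Unknown Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point seen in a fixed number of noisy images cannot be located exactly, however many other points are observed. Consistency results in structure from motion have therefore concerned the cameras and treated the scene as a nuisance. In this paper we show that the scene too can be estimated consistently, as a point cloud in the earth mover's distance. The noise is independent between points and isotropic in each image separately. Its distribution is otherwise unknown, may differ from point to point, and need have no moments, provided that it does not drift to infinity. Any three known cameras with distinct centers then suffice, for every scene in a known compact region where noise-free triangulation is possible. No two cameras suffice, even for Gaussian noise. For bounded noise and non-collinear centers, the minimax error with $m$ points is of order $1/\log m$ away from the plane of the centers, the same as if the noise distribution were known. For noise with a known bound and identically distributed features, the optimal triangulation rule can be learned from the noisy matches alone. Under a generic rank condition, the camera geometry can be estimated from the same data.

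## 1 Introduction

Every point added to a structure from motion problem brings new measurements, but also three new unknowns. In practice it also brings an unknown noise distribution, since features are not all localized equally well.

Zhang and Tomasi [21] asked whether noise can nevertheless be averaged out. For instantaneous motion, they proved that the camera motion can be estimated consistently when the noise is independent and isotropic, even if its distribution is unknown and varies over the image. They eliminated the depths, which cannot be estimated individually, and suggested studying consistency for more general structure from motion problems.

This leaves open the structure half of the problem. The failure of individual estimates does not imply that the shape of the scene is lost. Triangulation returns a blurred and biased copy of the true point cloud, and one may ask whether the blur can be removed as the number of points grows. The difficulty is that the blur is unknown and can change arbitrarily from one point to the next. A thick object measured accurately may then look like a thin object measured poorly.

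We answer this question for finite camera displacements, with isotropic noise in every image. With two views the confusion is real: different scenes produce exactly the same distribution of measurements. With three known views it never occurs, in any compact region where noise-free triangulation is possible. No smoothness, shape model or genericity is required of the scene, and the noise may be arbitrarily large.

The proof starts from the fact that isotropic noise does not bias a function that is harmonic in each image. Such functions are scarce, and they are not closed under multiplication. Our main step shows that, because of the trilinear constraints between three views, they contain all polynomials in a set of real functions of the scene point, and that these functions almost determine the point.

Section 2 states the problem and Section 3 discusses earlier work. Section 4 contains the results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

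## 2 Problem Statement

We identify each image plane with $\mathbb C$. Pinhole camera $j$ maps a point $X\in\mathbb R^3$ to

$$z_j(X)=\frac{a_j(X)}{d_j(X)}. \tag{1}$$

Here $\operatorname{Re}a_j$, $\operatorname{Im}a_j$ and $d_j$ are the rows of the camera matrix, regarded as linear forms in the homogeneous coordinates $(X,1)$. They are independent, and their common zero is the camera center $c_j$. The centers are always assumed to be distinct. Except in Section 4.4, the cameras are known.

Let $\Omega$ be the set where no $d_j$ vanishes. The scene points lie in a known compact set $K\subset\Omega$. If the three centers are collinear, we require that $K$ miss their line, whose points cannot be triangulated even without noise. Otherwise we denote the plane through the centers by $\Sigma$, and $K$ may meet it. In both cases $X\mapsto z(X)=(z_1,z_2,z_3)$ is injective on $K$.

We observe $m$ correctly matched features

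$$y_{ij}=z_j(X_i)+\varepsilon_{ij}\qquad(i=1,\dots,m;\ j=1,2,3), \tag{2}$$

and wish to estimate the point cloud $\mu_m=\frac1m\sum_i\delta_{X_i}$. The error is measured by the earth mover's distance

$$W(\mu,\mu')=\sup\Big\{\int f\,d(\mu-\mu') : f\text{ is 1-Lipschitz}\Big\}.$$

For two clouds of $m$ points, this is the average distance between their points under the best pairing.

For an integer $k$, let $z^{[k]}$ denote $z^k$ if $k\ge0$ and $\bar z^{-k}$ otherwise. For $\mathbf k\in\mathbb Z^3$, put $|\mathbf k|=\sum_j|k_j|$ and

$$z^{[\mathbf k]}=z_1^{[k_1]}z_2^{[k_2]}z_3^{[k_3]},\qquad M_{\mathbf k}(\mu)=\int z(X)^{[\mathbf k]}\,d\mu(X).$$

We call the $M_{\mathbf k}$ *harmonic moments*, and a linear combination of the $z^{[\mathbf k]}$ a *separately harmonic polynomial*. Thus no monomial may contain both $z_j$ and $\bar z_j$. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

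## 3 Previous Work

### 3.1 Motion and Triangulation

Besides [21], consistent motion estimators have been given by Kukush, Markovsky and Van Huffel [10], for noise covariances known up to a common factor, and by Zeng et al. [20], for identically distributed Gaussian noise in one image. These results do not recover the scene. Standard triangulation [4, 5] treats each point separately, and so gains nothing from the other points.

### 3.2 Deconvolution

The scene points are incidental parameters in the sense of Neyman and Scott [13]. Kiefer and Wolfowitz [7] showed that the distribution of such parameters can be estimated when it is identifiable. Robbins [16] proposed using it to improve the individual estimates. Identifiability is what has to be established here.

With known Gaussian noise, a manifold can be recovered at a logarithmic rate [3]. Unknown noise can be handled with repeated measurements [9]. The closest results are those of Gassiat, Le Corff and Lehéricy [2] and of Capitao-Miniconi, Gassiat and Lehéricy [1]. Under conditions on the signal, they recover its distribution and support when the unknown noise has two independent blocks. The noise must, however, be independent of the signal, with one distribution for all observations.

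Hu and Schennach [6] allow the noise to depend on the signal and use three measurements. They assume that individual measurement operators are injective. That fails here, since one image loses depth even without noise.

Nguyen and Nguyen [14] study the identifiability of one-dimensional Gaussian mixtures with unknown means and variances, using the heat equation to produce cancellations. We use the same mechanism in our two-view result, where the means must in addition satisfy the epipolar constraint.

### 3.3 Moment Methods

Complex moments have been used to reconstruct planar shapes [11], and complex arguments to remove the bias caused by Gaussian noise [18]. Passing from moments to the earth mover's distance by polynomial approximation is standard [8, 19]. The relations between three views that we use are the classical trilinearities [17, 5]. The camera estimator in Section 4.4 is an application of instrumental variables [15].

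## 4 Consistency

**Definition 1.** *A scene estimator $\hat\mu_m$ is consistent if $W(\hat\mu_m,\mu_m)\to0$ in probability.*

Following [21], we first study what infinitely many measurements determine, and then prove convergence with finitely many.

### 4.1 Noise model

Let $r_{ij}=|\varepsilon_{ij}|$. We assume the following throughout.

1. The features $(X_i,\varepsilon_{i1},\varepsilon_{i2},\varepsilon_{i3})$ are independent. The points $X_i$ may be random or deterministic.
2. Given $X_i$ and $r_{i1},r_{i2},r_{i3}$, the directions of the three errors are independent and uniform.
3. There is a function $\eta(r)\to0$ as $r\to\infty$ such that $\frac1m\sum_iP(\max_jr_{ij}>r)\le\eta(r)$ for all $m$ and $r$.

The error magnitudes may depend on the point and on each other in any way. We call the features *iid* if they also have a common distribution. In that case condition 3 is automatic, and the noise may still depend on the position of the point.

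For a separately harmonic polynomial $h$, the mean value property gives

$$E\,[\,h(y_i)\mid X_i,r_i\,]=h(z(X_i)). \tag{3}$$

The special role of three views is easiest to see for small noise. The equations

$$a_j(\hat X)=y_j\,d_j(\hat X)\qquad(j=1,2,3) \tag{4}$$

form a square linear system for a *complex* point $\hat X\in\mathbb C^3$. Suppose that $r_j\le\sigma$, and that the system is nonsingular whenever $|y_j-z_j(X)|\le\sigma$ for all $j$. Then $\hat X$ is holomorphic in $y$, so $E f(\hat X)=f(X)$ for every polynomial $f$. The same argument applies if some of the equations are replaced by their conjugates.

It fails when the noise can reach a singular system, and this can happen however small the noise is. The next theorem avoids division altogether.

### 4.2 Infinite-sample unbiasedness

**Theorem 1.** *For any three cameras with distinct centers, suitably numbered, there are a real-analytic map $\Phi:\Omega\to\mathbb R^q$ and a constant $C$ with the following properties.*

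*(a) Let $n\ge1$, and let $Q$ be a monomial of degree at most $n$. Each of $Q(\Phi)$ and $z_3Q(\Phi)$ coincides on $\Omega$ with a separately harmonic polynomial of degree at most $Cn$ and norm at most $C^n$.*

*(b) If the centers are not collinear and $X\notin\Sigma$, then $X$ is the only point of its fiber $\Phi^{-1}(\Phi(X))$, and the derivative of $\Phi$ at $X$ is injective.*

*(c) If the centers are collinear and $X$ is not on their line, then its fiber has at most two points, and these have different values of $z_3$.*

*Proof.* See Appendix A. □

By (3), every polynomial in $\Phi(X)$ thus has an unbiased estimator that does not depend on the noise distribution, whenever the expectation exists.

**Theorem 2.** *A finite signed measure $\nu$ on $K$ whose harmonic moments all vanish is zero.*

*Proof.* By Theorem 1(a) and the Weierstrass theorem, the images of the measures $\nu$ and $z_3\nu$ under $\Phi$ vanish.

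Suppose that the centers are collinear, and disintegrate $|\nu|$ over $\Phi$. On almost every fiber, the corresponding part of $\nu$ annihilates $1$ and $z_3$. By (c), it is zero.

Otherwise, (b) shows that every compact $S\subset K\setminus\Sigma$ equals $\Phi^{-1}(\Phi(S))$, so $\nu(S)=0$. Hence $\nu$ is concentrated on $\Sigma$. Each camera maps $\Sigma$ into a line, on which $\bar z_j$ is an affine function of $z_j$. So every polynomial in the image coordinates agrees on $\Sigma$ with a polynomial in $z_1,z_2,z_3$, and is annihilated by $\nu$. Since $z$ is injective on $K$, we get $\nu=0$. □

### 4.3 Finite-sample convergence

The noise may have no moments, so we replace the monomials by bounded functions. With $J_k$ the Bessel function, define

$$B_{k,\rho}(z)=|k|!\,(2/\rho)^{|k|}\,J_{|k|}(\rho|z|)\,e^{\mathrm ik\arg z}.$$

Take $\rho=1/\log m$ and set

$$\hat M_{\mathbf k}=\frac1m\sum_{i}\prod_{j}B_{k_j,\rho}(y_{ij}),\qquad
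\hat\mu_m\in\arg\min_\mu\sum_{\mathbf k}2^{-|\mathbf k|}\min\big(1,|\hat M_{\mathbf k}-M_{\mathbf k}(\mu)|\big). \tag{5}$$

The minimum is over probability measures on $K$. Here and below we minimize a continuous function on a compact space, and choose a minimizer measurably.

**Theorem 3.** *For three known cameras, under conditions 1–3, the estimator (5) satisfies $E\,W(\hat\mu_m,\mu_m)\to0$. The convergence is uniform over all scenes in $K$ and all noise distributions with a given $\eta$.*

*Proof.* The function $B_{k,\rho}$ is bounded by $|k|!(2/\rho)^{|k|}$. By its power series, it equals $z^{[k]}+O(\rho^2)$ on bounded sets. It is a superposition of plane waves of wave number $\rho$, so its mean over the circle of radius $r$ about $z$ is $J_0(\rho r)B_{k,\rho}(z)$.

Fix $\mathbf k$. The difference $\hat M_{\mathbf k}-M_{\mathbf k}(\mu_m)$ is an average of independent terms, with variance $O(\rho^{-2|\mathbf k|}/m)$. To bound its mean, use $|1-J_0(t)|\le\min(2,t^2)$ and separate the errors larger than $\rho^{-1/2}$. This gives $O(\rho+\eta(\rho^{-1/2}))$. Both bounds tend to zero.

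The criterion in (5), evaluated at $\mu_m$, therefore tends to zero in expectation. By the triangle inequality, so does $D(\hat\mu_m,\mu_m)$, where

$$D(\mu,\mu')=\sum_{\mathbf k}2^{-|\mathbf k|}\min\big(1,|M_{\mathbf k}(\mu)-M_{\mathbf k}(\mu')|\big).$$

By Theorem 2, $D$ is a metric. It is continuous on the $W$-compact space of probability measures on $K$, so $W\to0$ uniformly as $D\to0$. Since $W$ is bounded, the theorem follows. □

For bounded noise we can determine the rate. Given $\delta>0$, define $W_\delta$ like $W$, using only functions that vanish within distance $\delta$ of $\Sigma$. This measures the error away from that plane, without restricting the scene.

**Theorem 4.** *Assume that the three cameras are known, that their centers are not collinear, and that all $r_{ij}\le\sigma$, where $\sigma>0$ is arbitrary. There is an estimator such that, for all scenes in $K$, all such noise and all $m\ge2$,*

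$$E\,W_\delta(\hat\mu_m,\mu_m)\le C/\log m.$$

*If $K$ has an interior point farther than $\delta$ from $\Sigma$, then every estimator has worst-case expected error at least $c/\log m$. This remains so if the errors are identically distributed and independent of the scene, and their distribution is given to the estimator. The constants $c,C>0$ depend only on the cameras, $K$, $\sigma$ and $\delta$.*

*Proof.* See Appendix B. □

The rate is slow, as is usual in deconvolution, but ignorance of the noise costs only a constant factor.

We now return to individual points. For iid features, the triangulation rule with the least mean squared error is $E[X\mid y]$. It depends on the distribution of the scene and on the noise at every location. All of this can be learned.

**Theorem 5.** *Assume three known cameras, iid features, and a known bound $r_{ij}\le\sigma$. Then the distribution of $y$ determines the joint distribution of $(X,r_1,r_2,r_3)$. Moreover, there are estimates $\hat X_1,\dots,\hat X_m$, computed from $y_1,\dots,y_m$, such that for every such distribution*

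$$E\,\frac1m\sum_i\|\hat X_i-X_i\|^2\ \longrightarrow\ E\,\big\|E[X\mid y]-X\big\|^2 .$$

*Proof.* See Appendix C. □

In the limit, these estimates are at least as accurate as any fixed triangulation rule, including minimization of the reprojection error.

### 4.4 Unknown cameras

Let the features be iid, with $X\sim\mu$, and write $\mathbf x_j=(\operatorname{Re}z_j,\operatorname{Im}z_j,1)^T$. Consider the $8\times9$ matrix

$$\Gamma_{12}(\mu)=\int(1,z_3,\dots,z_3^7)^T\,(\mathbf x_1\otimes\mathbf x_2)^T\,d\mu ,$$

and define $\Gamma_{13}$ and $\Gamma_{23}$ by permuting the views.

**Definition 2.** *A scene distribution is regular if these three matrices have rank 8.*

**Theorem 6.** *Assume iid features.*

*(a) If $K$ has nonempty interior, the regular distributions are open and dense with respect to $W$.*

*(b) For a regular distribution, the three fundamental matrices can be estimated consistently. For bounded noise the error is $O_P(m^{-1/2})$.*

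*(c) The estimator of Theorem 3 remains consistent when the cameras are replaced by consistent estimates, expressed in the coordinate frame of $K$. Under the other assumptions of Theorem 4, camera errors $O_P(m^{-1/2})$ give a scene error $W_\delta=O_P(1/\log m)$.*

*Proof.* (a) Openness is clear. Let $\mu'$ be uniform on eight generic points of $K$. Each matrix is then an invertible Vandermonde matrix times the rank 8 data matrix of the eight-point algorithm. For any $\mu$, a suitable minor of each matrix at $(1-t)\mu+t\mu'$ is thus a nonzero polynomial in $t$. So this mixture is regular for all but finitely many $t$.

(b) By the epipolar constraint, the fundamental matrix of views 1 and 2 spans the kernel of $\Gamma_{12}$. It is therefore given, up to scale, by the $8\times8$ minors. The entries of $\Gamma_{12}$ are linear combinations of harmonic moments. We estimate these by (5), or by sample means of $y^{[\mathbf k]}$ if the noise is bounded. The other pairs are treated alike.

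(c) A sufficiently small camera error $e$ changes $M_{\mathbf k}(\mu)$ by at most $C^{|\mathbf k|}e$, uniformly in $\mu$. In both proofs this is absorbed into the error of the estimated moments. □

For non-collinear centers, the fundamental matrices determine the cameras up to the choice of a projective frame [5, Section 15.4]. For regular scenes, three views thus yield both motion and structure. Regularity does not involve the noise.

### 4.5 Inconsistency of all two-view methods

**Theorem 7.** *Take any two known cameras with distinct centers. Let the features be iid, and let the errors, given $(X,\tau_1,\tau_2)$, be independent centered Gaussians with covariances $\tau_1I$ and $\tau_2I$. Suppose that $(X,\tau_1,\tau_2)$ has a density that is bounded away from zero on some nonempty open set. Then this density can be changed within that set so that the distribution of $X$ changes and the distribution of $(y_1,y_2)$ does not. No scene estimator is consistent under both densities.*

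*Proof.* See Appendix D. □

The variances may be arbitrarily small and confined to an arbitrarily short interval. The ambiguity is thus not caused by large noise or by a special configuration. Theorem 7 concerns scenes that fill some volume. The last example below shows that a surface can be ambiguous as well.

## 5 Examples

### 5.1 A rectified rig

Let the optical axes be parallel to the $Z$ axis, with centers at $b_1,b_2,b_3\in\mathbb C$ in the plane $Z=0$. Write a scene point as $(u,Z)\in\mathbb C\times\mathbb R$, and put $\zeta=u/Z$ and $p=1/Z$. Then $z_j=\zeta-b_jp$, so

$$p=\frac{z_1-z_2}{b_2-b_1},\qquad\zeta=z_1+b_1p,\qquad\bar\zeta=\bar z_3+\bar b_3p.$$

Every polynomial in $\zeta,\bar\zeta,p$ is therefore a polynomial in $z_1,z_2,\bar z_3$. Substituting the measurements estimates it without bias, provided the noise has enough moments.

### 5.2 Forward motion

Now place the centers on the $Z$ axis, so that $z_j=u/d_j$ and $d_2=\lambda d_3+(1-\lambda)d_1$ for some $\lambda$. The function $z_1^2|z_3|^2$ is biased by noise in the third image. But on the scene

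$$z_1^2|z_3|^2=z_1z_3\,\bar z_2\,\big(\lambda z_1+(1-\lambda)z_3\big),$$

and the right side is separately harmonic. Theorem 1 produces such identities systematically.

### 5.3 An ambiguous disc

With only two of these cameras, a fronto-parallel plane satisfies $z_2=\kappa z_1$, where $\kappa$ determines its depth. Let $1<\kappa<\kappa'$, and let $(U,V)$ be uniform on the unit sphere of $\mathbb C^2$. Compare the following two models.

| | $z_1$ | $z_2$ | $\varepsilon_1$ | $\varepsilon_2$ |
|---|---|---|---|---|
| First | $U$ | $\kappa z_1$ | $0$ | $\sqrt{\kappa(\kappa'-\kappa)}\,V$ |
| Second | $\sqrt{\kappa/\kappa'}\,U$ | $\kappa'z_1$ | $\sqrt{1-\kappa/\kappa'}\,V$ | $0$ |

In both, $y=L(U,V)^T$ for a real matrix $L$ with $LL^T=\begin{pmatrix}1&\kappa\\ \kappa&\kappa\kappa'\end{pmatrix}$. The two matrices differ by an orthogonal factor, which preserves the distribution of $(U,V)$. So two discs at different depths, observed with bounded isotropic noise, give identically distributed data.

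## 6 Conclusion

Under unknown, point-dependent isotropic noise, three is the least number of known views from which every scene in a compact triangulable region can be estimated consistently. With iid features and bounded noise, three views also reveal the noise itself, and hence the best way to triangulate each point.

These results are asymptotic, assume correct matches, and make no claim about computational cost. We have not determined the rate at the plane of the centers or for collinear centers. We also do not know whether regularity in Theorem 6 can be weakened to the absence of noise-free ambiguity.

## A Proof of Theorem 1

A trilinear constraint is an affine relation between $z_3$ and $\bar z_3$. It lets us exchange one for the other at the price of a factor. Using $z_1$ or $\bar z_1$ in the constraint gives two different factors, and a Bézout identity removes all but their common part. What remains is just small enough to leave room for a real algebra. We divide the proof into six steps.

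Write $z=z_3$. Let $\mathcal P_n$ be the polynomials of degree at most $n$ in $z,\bar z$. Let $\mathcal H$ be the functions on $\Omega$ that coincide with separately harmonic polynomials. For expressions $U=u_1z+u_2\bar z+u_0$ and $V=v_1z+v_2\bar z+v_0$, which we call *affine*, put

$$[U,V]=u_1v_2-u_2v_1.$$

Choose a real linear form $t$ with $t(c_3)=1$, and let $p=t/d_3$. Then $(z,p)$ are coordinates on $\Omega$. For any linear form $\ell$, the function $\ell/d_3$ is $\ell(c_3)p$ plus an affine function.

We call a family of polynomials indexed by $n$ *tame* if its degrees are $O(n)$ and its norms are $e^{O(n)}$. The norm is submultiplicative. Tameness is therefore preserved by multiplying by $O(n)$ fixed polynomials, and by $O(n)$ rounds in which one factor of each term is replaced by a fixed polynomial. It is also preserved, as is $\mathcal H$, by applying a similarity or a reflection to an image. We use only these operations, so the bounds in (a) will follow from the constructions.

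**Step 1: We establish two algebraic rules.**

Let $R$ be the ring of polynomials in one of $z_1,\bar z_1$ and one of $z_2,\bar z_2$. Suppose that $T=t_1z+t_2\bar z+t_0$, with coefficients in $R$, vanishes on $\Omega$. If $g=s_1t_1+s_2t_2$ with $s_1,s_2\in R$, then

$$g^nR\,\mathcal P_{n+1}\subset\mathcal H. \tag{6}$$

To see this, expand $g^nz^r\bar z^s$, where $r+s\le n+1$. Each term contains $t_1^kt_2^{n-k}$ with $k\ge r$ or $n-k\ge s$. In the first case, replace $(t_1z)^r$ by $(-t_2\bar z-t_0)^r$, which gives an element of $R[\bar z]$. In the second, replace $(t_2\bar z)^s$ likewise, which gives an element of $R[z]$. Both rings consist of separately harmonic polynomials. In particular, (6) applies to $g=[T,U]$ for any affine $U$ with coefficients in $R$.

Next, let $g_+,g_-$ be polynomials in one variable with no common zero. Raising a Bézout identity to the power $2n$ gives

$$1=q_+g_+^n+q_-g_-^n, \tag{7}$$

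where $q_\pm$ are tame polynomials in that variable.

Write $i\to j$ if $i\ne j$ and $d_j(c_i)=0$, that is, if camera $j$ sees center $i$ at infinity. Steps 2–4 treat the main case, in which some camera takes part in no arrow. We number that camera 3.

**Step 2: We obtain a family of elements of $\mathcal H$ that depend on views 2 and 3.**

For $j=1,2$, scale camera $j$ so that $d_j(c_3)=1$, and put $w_j=z_j-a_j(c_3)$. Then

$$w_j=\frac{A_j}{p+D_j}, \tag{8}$$

where $A_j$ is a complex affine function and $D_j$ is a real one. The functions $A_j,\bar A_j$ are linearly independent, and they vanish at the finite epipole $e_j=z_3(c_j)$. Their linear parts are therefore independent.

Let $G=(D_2-D_1)w_2-A_2$. By (8), $G=-w_2(p+D_1)$ on $\Omega$. Hence

$$T_+=w_2A_1+w_1G,\qquad T_-=w_2\bar A_1+\bar w_1G$$

both vanish on $\Omega$.

Write $G=\gamma_1z+\gamma_2\bar z+\gamma_0$, with coefficients in $\mathbb C[w_2]$. The linear part of $A_2$ is not a multiple of a real linear function. So $\gamma_1$ and $\gamma_2$ have no common zero. Since $A_1,\bar A_1$ have independent linear parts, neither do $g_+=[A_1,G]$ and $g_-=[\bar A_1,G]$.

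Now $[T_\pm,G]=w_2g_\pm$. Apply (6) to both relations, and combine the results by (7). This gives

$$w_2^n\,\mathbb C[w_2]\,\mathcal P_{n+1}\subset\mathcal H. \tag{9}$$

**Step 3: We extend this family to all three views.**

We claim that for $k+l=n$,

$$w_1^kw_2^l\,\mathcal P_{n+1}\subset\mathcal H. \tag{10}$$

Take a monomial $w_1^kw_2^lz^r\bar z^s$ with $r+s\le n+1$. By (7) for $\gamma_1,\gamma_2$, it suffices to treat its products with $q(w_2)\gamma_1^{2n+1}$ and $q(w_2)\gamma_2^{2n+1}$, for tame $q$. Consider the second product. The relation $T_+=0$ reads

$$\gamma_2w_1\bar z=-w_2A_1-w_1(\gamma_1z+\gamma_0).$$

Apply this substitution to each term that contains both $w_1$ and $\bar z$. Each application uses one factor $\gamma_2$ and lowers the sum of the exponents of $w_1$ and $\bar z$. It does not raise the total degree in $z,\bar z$, and it does not lower the total degree in $w_1,w_2$.

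After at most $k+s\le2n+1$ rounds, each term is free of $\bar z$ or free of $w_1$. Terms of the first kind are separately harmonic. Terms of the second kind are covered by (9). The first product is treated in the same way, with $z$ and $\bar z$ exchanged. This proves (10).

By reflecting images 1 and 2, we see that (10) also holds with either or both of $w_1,w_2$ conjugated.

**Step 4: We define $\Phi$ in the main case.**

Let $\Phi$ consist of the real and imaginary parts of

$$\frac{A_j^2}{p+D_j},\qquad\frac{|A_j|^2}{p+D_j}\qquad(j=1,2).$$

A product of $k$ components with the same $j$ is a combination of terms $A_j^r\bar A_j^{2k-r}/(p+D_j)^k$. One of the two exponents in the numerator is at least $k$. By (8), the term lies in $w_j^k\mathcal P_k$ or in $\bar w_j^k\mathcal P_k$. Thus (10) gives (a), with the one spare degree accommodating the factor $z$.

If $z\ne e_j$, the ratio $A_j^2/|A_j|^2$ determines the line through $e_j$ and $z$. For non-collinear centers and $X\notin\Sigma$, these two lines are distinct. They determine $z$, after which $|A_1|^2/(p+D_1)$ determines $p$. This reconstruction is smooth in $\Phi$, which proves (b).

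For collinear centers we have $e_1=e_2=e$. The fiber of a point off their line lies over one image line $z=e+sv$, with $v$ fixed and $s\neq0$ real. On the fiber, the numbers $\kappa_j=(p+D_j)/s^2$ are constant. Therefore

$$(\kappa_2-\kappa_1)s^2=(D_2-D_1)(e+sv).$$

The center $c_j$ has coordinates $(e,-D_j(e))$, so $c_1\neq c_2$ implies that the right side is nonzero at $s=0$. The equation thus has at most two solutions, and each determines $p$. This proves (c).

**Step 5: We treat the case in which some arrow is not reciprocated.**

Number the cameras so that $3\to2$ and $2\not\to3$. We may assume that the pattern

$$1\to2,\qquad1\to3,\qquad3\not\to1 \tag{11}$$

does not hold. If it does, give the old cameras $1,3,2$ the numbers $3,2,1$. The pattern would then require the old arrow $2\to3$, which is absent.

Since $d_2(c_3)=0$, we have $a_2(c_3)\ne0$. Multiply $z_2$ by a constant so that $a_2(c_3)=1$, and choose $t=\operatorname{Re}a_2$. Then $z_2=(p+\mathrm iB)/D$ for real affine functions $B$ and $D$. Hence

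$$p=Dz_2-\mathrm iB=D\bar z_2+\mathrm iB. \tag{12}$$

The equation $(a_1-z_1d_1)/d_3=0$ has the form $wp+N=0$. Here $w=a_1(c_3)-z_1d_1(c_3)$ is a nonzero polynomial, and $N$ is affine with coefficients in $\mathbb C[z_1]$. We obtain two relations on $\Omega$:

$$T_+=w(Dz_2-\mathrm iB)+N=0,\qquad T_-=w(D\bar z_2+\mathrm iB)+N=0. \tag{13}$$

The functions $B,D$ are independent and vanish at the finite point $z_3(c_2)$, so $[D,B]\ne0$. Consider

$$g_\pm=[D,T_\pm]=\mp\mathrm iw[D,B]+[D,N]\in\mathbb C[z_1].$$

At a common zero $\zeta$, both $w$ and $[D,N]$ vanish. The first condition implies that $3\not\to1$, and that $a_1-\zeta d_1$ and its conjugate cut out the line $c_1c_3$. The second says that $a_1-\zeta d_1$ is a combination of $d_2$ and $d_3$. The line $c_1c_3$ is then $\{d_2=d_3=0\}$, which gives (11). So there is no common zero, and (6) and (7) yield $\mathbb C[z_1]\mathcal P_n\subset\mathcal H$ for all $n$.

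If $w$ is constant, take $\Phi=(z,p)$, noting that $p=-N/w$. Otherwise define $w_1$ as in (8), and take

$$\Phi=(z,\ \bar A_1w_1)=\big(z,\ |A_1|^2/(p+D_1)\big).$$

In both cases the real components of $\Phi$ belong to $\mathbb C[z_1]\mathcal P_1$, which gives (a). Off the line $c_1c_3$, they determine $(z,p)$ smoothly, which gives (b) and (c).

**Step 6: We treat the remaining case.**

Now every arrow is reciprocated, and every camera takes part in one. Some camera, which we number 2, is then joined in both directions to both others. Equations (12) and (13) still hold.

We have $d_3(c_2)=t(c_2)=0$. Put $\xi=a_3(c_2)$. For a linear form $\ell$, the affine part of $\ell/d_3$ has a linear part whose value at $\xi$ is $\ell(c_2)$. This value is zero for $B$ and $D$. For $N$ it is $a_1(c_2)$, which is nonzero because $d_1(c_2)=0$ and $c_1\neq c_2$.

The coefficients of $T_+$ therefore satisfy $t_1\xi+t_2\bar\xi=a_1(c_2)$, so (6) holds with $g=1$. By (12), the map $\Phi=(z,p)$ has all the required properties. □

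## B Proof of Theorem 4

**Step 1: We approximate the test functions.**

Let $K_\delta$ be the set of points of $K$ at distance at least $\delta$ from $\Sigma$. Then

$$\|X-X'\|\le C\|\Phi(X)-\Phi(X')\|\qquad(X\in K_\delta,\ X'\in K).$$

Otherwise, compactness would give a point of $K_\delta$ with a second point in its fiber or with a noninjective derivative, contrary to Theorem 1(b).

Each test function $f$ for $W_\delta$ can therefore be written on $K$ as $F\circ\Phi$, where $F$ has uniformly bounded values and Lipschitz constant. Extend $F$, with the same Lipschitz constant, to a cube containing $\Phi(K)$.

By Jackson's theorem [12], an $L$-Lipschitz function on a fixed cube is within $CL/n$ of a polynomial of degree at most $n$. This polynomial is uniformly bounded on the cube, so its Chebyshev expansion shows that its norm is at most $C^n$. Theorem 1(a) now gives, for every $N\geq1$, a separately harmonic $h$ of degree at most $N$ with

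$$\sup_K|f-h|\le C/N,\qquad\|h\|\le C^N. \tag{14}$$

**Step 2: We prove the upper bound.**

Let $\hat M_{\mathbf k}$ be the sample mean of $y^{[\mathbf k]}$. Choose a probability measure $\hat\mu_m$ on $K$ that minimizes $\max_{|\mathbf k|\le N}|\hat M_{\mathbf k}-M_{\mathbf k}(\mu)|$. The measurements are bounded, so (3) and independence give

$$E\max_{|\mathbf k|\le N}|\hat M_{\mathbf k}-M_{\mathbf k}(\mu_m)|\le C^Nm^{-1/2}.$$

By (14) and the triangle inequality, after enlarging $C$,

$$E\,W_\delta(\hat\mu_m,\mu_m)\le C/N+C^Nm^{-1/2}.$$

Take $N=\lceil c'\log m\rceil$ with $c'$ sufficiently small.

**Step 3: We construct noise that hides fine detail.**

Let $n=\lceil\log m\rceil$, and fix a smooth radial probability density supported in the unit disc. Let each error be $\sigma/n$ times a sum of $n$ independent draws from it.

For measurable $F$ with $|F|\le1$, put $G(x)=E\,F(x+\varepsilon)$, where $x\in\mathbb R^6$. Every partial derivative of $G$ of order $l\le n$ is bounded by $(C_1n)^l$, since each differentiation can be placed on a different convolution factor.

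Take a short segment $X(t)=X_0+tv$, $0\le t\le\ell$, with $\|v\|=1$, lying in $K$ at distance more than $\delta+\ell$ from $\Sigma$. The six coordinates of $z(X(t))$ are analytic, with Taylor coefficients of order $l\geq1$ bounded by $C_2^l$. So the coefficient of $s^n$ in $G(z(X(t+s)))$ is bounded by the corresponding coefficient in

$$\exp\Big(6C_1n\,\frac{C_2s}{1-C_2s}\Big).$$

Evaluating this series at $s=1/(2C_2)$ gives

$$\Big|\frac{d^n}{dt^n}G(z(X(t)))\Big|\le n!\,C_3^n, \tag{15}$$

where $C_3$ does not increase when the segment is shortened.

**Step 4: We prove the lower bound.**

Give the point $X(k\ell/n)$ weight $2^{1-n}\binom nk$, for $0\le k\le n$. The even and the odd values of $k$ define two probability distributions. The difference between the corresponding expectations of $F(y)$ is $2^{1-n}$ times an $n$th finite difference with step $\ell/n$. By (15), it is at most $2(\ell C_3/2)^n$ in absolute value.

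Fix $\ell$ so that $\ell C_3/2\le e^{-2}$. If the scene points are drawn independently from one distribution or the other, the laws of the $m$ observations are within total variation distance $me^{-2n}\le1/m$.

Let $f(X)=\max(0,\ell/n-\operatorname{dist}(X,S))$, where $S$ is the set of odd points. This is a test function for $W_\delta$, and $\int f\,d\mu_m$ equals $0$ in one case and $\ell/n$ in the other. In at least one case, any estimator therefore has error at least $\ell/(2n)$ with probability at least $(1-1/m)/2$. □

## C Proof of Theorem 5

**Step 1: We identify the joint distribution.**

Let $\nu$ be the difference of two distributions of $(X,r)$ on $K\times[0,\sigma]^3$ that give the same distribution of $y$. For a triple $\mathbf a$ of nonnegative integers, let $\nu_{\mathbf a}$ be the $X$-marginal of $\prod_jr_j^{2a_j}\,\nu$.

For $k\ge0$, the mean of $|y|^{2a}y^k$ over the circle of radius $r$ about $z$ is

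$$\sum_{l=0}^a\binom{a+k}l\binom al\,r^{2l}\,|z|^{2(a-l)}z^k.$$

Its last term is a positive multiple of $r^{2a}z^k$. The conjugate formula covers negative $k$.

We show that $\nu_{\mathbf a}=0$ by induction on $|\mathbf a|$. Compare the two expectations of $y^{[\mathbf k]}\prod_j|y_j|^{2a_j}$. All terms with lower powers of $r$ cancel by the induction hypothesis. What remains is $M_{\mathbf k}(\nu_{\mathbf a})=0$ for every $\mathbf k$, so Theorem 2 gives $\nu_{\mathbf a}=0$. By the Weierstrass theorem, $\nu=0$.

**Step 2: We estimate it uniformly.**

Among all distributions of $(X,r)$ on $K\times[0,\sigma]^3$, choose one whose law of $y$ is closest in $W$ to the empirical law. Let $\hat Q$ be the resulting law of $(X,y)$. Let $Q$ be the true law, and $Q_m$ the empirical law of the pairs $(X_i,y_i)$.

The map from the law of $(X,r)$ to the law of $y$ is a continuous injection on a compact space. So $Q$ is a uniformly continuous function of the law of $y$. Also, on a fixed compact set, empirical laws converge in expected $W$ uniformly over the underlying distribution. Hence there are positive numbers $e_m\to0$, depending only on the cameras, $K$ and $\sigma$, such that

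$$E\,\big[W(\hat Q,Q)+W(Q_m,Q)\big]\le e_m.$$

**Step 3: We learn the triangulation rule.**

Let $\mathcal T_m$ be the set of maps, from the compact set of possible measurements to the convex hull of $K$, with Lipschitz constant at most $e_m^{-1/2}$. Choose $\hat t\in\mathcal T_m$ to minimize $\int\|t(y)-X\|^2d\hat Q$, and put $\hat X_i=\hat t(y_i)$.

These loss functions have Lipschitz constant $O(1+e_m^{-1/2})$. Therefore

$$E\,\Big|\int\|\hat t(y)-X\|^2dQ_m-\inf_{t\in\mathcal T_m}\int\|t(y)-X\|^2dQ\Big|=O(e_m^{1/2}).$$

The function $E[X\mid y]$ takes values in the convex hull of $K$, and is an $L^2$ limit of Lipschitz maps into that set. So the infimum tends to its mean squared error. □

## D Proof of Theorem 7

We first find a differential identity along the epipolar constraint, and then convert it into a perturbation of the density. Shrink the given open set to a product $U\times I_1\times I_2$, where $U\subset\Omega$ is a small ball that misses the baseline. Let $\Delta_j$ be the Laplacian in image $j$.

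**Step 1: We choose coordinates adapted to the epipolar lines.**

If the epipole in image $j$ is finite, let $(s_j,\theta_j)$ be log-polar coordinates about it, and put $\kappa_j=1$. Otherwise, use Cartesian coordinates with $\theta_j$ constant along the epipolar lines, and put $\kappa_j=0$.

The epipolar constraint becomes $\theta_2=h(\theta_1)$, with $h$ analytic. Thus $s_1$, $s_2$ and $\theta=\theta_1$ are coordinates on $U$. From $\Delta_j=e^{-2\kappa_js_j}(\partial_{s_j}^2+\partial_{\theta_j}^2)$ we get

$$e^{2\kappa_jls_j}\Delta_j^l=\prod_{i=0}^{l-1}\big((\partial_{s_j}-2\kappa_ji)^2+\partial_{\theta_j}^2\big).$$

The right side is monic of degree $l$ in $\partial_{\theta_j}^2$. For $l\ge1$ it has the factor $\partial_{s_j}^2+\partial_{\theta_j}^2$. Solving these triangular relations gives

$$\partial_{\theta_j}^{2k}=(-\partial_{s_j}^2)^k+\sum_{l=1}^kS_{jkl}\,\Delta_j^l, \tag{16}$$

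where $S_{jkl}$ is a differential operator in $s_j$ alone.

**Step 2: We obtain the identity by counting.**

For a smooth function $f$ of the two image points, write $f|_U$ for $f\circ z$ on $U$. Consider the $(N+1)^3$ expressions

$$\partial_\theta^i\big[(\partial_{\theta_1}^{2k}\partial_{\theta_2}^{2l}f)|_U\big],\qquad0\le i,k,l\le N.$$

Each is a linear combination of the restricted derivatives $(\partial_{\theta_1}^a\partial_{\theta_2}^bf)|_U$ with $a+b\le5N$. The coefficients are analytic functions of $\theta$ that do not depend on $f$. There are at most $(5N+1)^2$ such derivatives.

For large $N$, the expressions are therefore linearly dependent over the field of meromorphic functions. Clearing denominators gives a relation with analytic coefficients $\beta_{ikl}(\theta)$, not all zero. Substitute (16), and note that $\partial_{s_j}$ commutes with restriction to $U$. We obtain finitely many differential operators $L_{kl}$ on $U$ such that

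$$\sum_{k,l}L_{kl}\big[(\Delta_1^k\Delta_2^lf)|_U\big]=0\qquad\text{for all smooth }f. \tag{17}$$

Moreover,

$$L_{00}=\sum_{i,k,l}\beta_{ikl}(\theta)\,\partial_\theta^i(-\partial_{s_1}^2)^k(-\partial_{s_2}^2)^l\ne0 .$$

**Step 3: We perturb the density.**

Let $L^*$ denote the formal adjoint with respect to $dX$. Choose $\psi\in C_c^\infty(U)$ with $L_{00}^*\psi\ne0$, and $\chi_j\in C_c^\infty(I_j)$ with integral 1. Define

$$q(X,\tau)=\sum_{k,l}(-2)^{k+l}\,(L_{kl}^*\psi)(X)\,\chi_1^{(k)}(\tau_1)\,\chi_2^{(l)}(\tau_2).$$

For bounded measurable $F$, let $u(z,\tau)$ be the expectation of $F(z+\varepsilon)$ under Gaussian noise with variances $\tau$. Then $2\partial_{\tau_j}u=\Delta_ju$. Put $f=\iint u\,\chi_1\chi_2\,d\tau$. Integration by parts and (17) give

$$\iiint q(X,\tau)\,u(z(X),\tau)\,d\tau\,dX=\int\psi\sum_{k,l}L_{kl}\big[(\Delta_1^k\Delta_2^lf)|_U\big]\,dX=0.$$

Taking $F=1$ shows that $q$ has integral zero. Adding a small multiple of $q$ to the given density thus produces another probability density, with the same distribution of $y$. The distribution of $X$ changes, because $\iint q\,d\tau=L_{00}^*\psi\ne0$.

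Under the two densities, $\mu_m$ has different limits, while any estimator has the same distribution. So no estimator is consistent under both. □

## References

[1] J. Capitao-Miniconi, É. Gassiat, and L. Lehéricy. Support and distribution inference from noisy data. Preprint, 2023.

[2] É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50(1):303–323, 2022.

[3] C. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Annals of Statistics*, 40(2):941–963, 2012.

[4] R. Hartley and P. Sturm. Triangulation. *Computer Vision and Image Understanding*, 68(2):146–157, 1997.

[5] R. Hartley and A. Zisserman. *Multiple View Geometry in Computer Vision*. Cambridge University Press, second edition, 2004.

[6] Y. Hu and S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76(1):195–216, 2008.

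[7] J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27(4):887–906, 1956.

[8] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45(5):2218–2247, 2017.

[9] I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20(1):69–76, 1967.

[10] A. Kukush, I. Markovsky, and S. Van Huffel. Consistent fundamental matrix estimation in a quadratic measurement error model arising in motion analysis. *Computational Statistics and Data Analysis*, 41(1):3–18, 2002.

[11] P. Milanfar, G. Verghese, W. Karl, and A. Willsky. Reconstructing polygons from moments with connections to array processing. *IEEE Transactions on Signal Processing*, 43(2):432–443, 1995.

[12] D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, pages 208–219. Birkhäuser, 1964.

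[13] J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16(1):1–32, 1948.

[14] N. N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.

[15] O. Reiersøl. Confluence analysis by means of lag moments and other methods of confluence analysis. *Econometrica*, 9(1):1–24, 1941.

[16] H. Robbins. An empirical Bayes approach to statistics. In *Proceedings of the Third Berkeley Symposium*, volume 1, pages 157–163, 1956.

[17] A. Shashua. Algebraic functions for recognition. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 17(8):779–789, 1995.

[18] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18(12):4335–4358, 1989.

[19] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4):1981–2007, 2020.

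[20] G. Zeng, Q. Zeng, X. Li, B. Mu, J. Chen, L. Shi, and J. Wu. Consistent and asymptotically statistically-efficient solution to camera motion estimation. arXiv:2403.01174, 2024.

[21] T. Zhang and C. Tomasi. On the consistency of instantaneous rigid motion estimation. *International Journal of Computer Vision*, 46(1):51–79, 2002.
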